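# ALL OR NOTHING: THE SOURCES THAT CONVEX CONTRASTS CAN EXTRACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded sources can be extracted from their mixtures by a convex program, which minimizes the support width of the output under a linear constraint. We determine how far this extends, allowing every convex, lower semicontinuous contrast that depends only on the law of one output. Take $n$ independent zero-mean sources whose laws come from a finite set, each with a positive frequency, and a constraint with a uniformly random direction. There are only two cases, told apart by an explicit tail condition. With probability tending to one, either a single contrast returns a source exactly, or every contrast gives each source at most a share $(\log n)^{O(1)}/n$ of the squared weights. For fixed $n$ and arbitrary independent zero-mean sources, we give a necessary and sufficient condition for extraction from an open set of constraints. Finally, for i.i.d. symmetric unit-variance sources with peak value $R$ and at least polynomial mass near the peak, nearly exact extraction from $N$ samples under a random constraint has the sharp threshold $\log N\sim R^2n/(4\log n)$. The sample support width attains this threshold, and no convex contrast lowers it.

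## 1. INTRODUCTION

In linear blind source separation (BSS), independent sources $\mathbf s=[s_1,\dots,s_n]^T$, $n\ge2$, are observed through an unknown invertible matrix. One seeks an output proportional to a single source:

$$\mathbf x=\mathbf A\mathbf s,\qquad y=\mathbf h^T\mathbf x=\mathbf w^T\mathbf s,\qquad \mathbf w=\mathbf A^T\mathbf h. \tag{1}$$

Vrins, Verleysen and Jutten [1], building on Pham [2], use the support width measure (SWM) of $y$. For bounded sources it is a weighted $\ell^1$ norm of $\mathbf w$, which has two consequences. First, its opposite is convex in the unmixing angle on each quadrant, so there is no spurious optimum [1]. Second, extraction becomes a convex program. Choose a vector $\mathbf c$, impose $\mathbf c^T\mathbf h=1$, and put $\mathbf a=\mathbf A^{-1}\mathbf c$. If $\rho$ is the SWM, then

$$\text{minimize }\ \rho(\mathbf w^T\mathbf s)\quad\text{subject to }\ \mathbf a^T\mathbf w=1 \tag{2}$$

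returns a source for almost every *anchor* $\mathbf a$.

Program (2) was studied by Vembu, Verdú, Kennedy and Sethares [3] for the equalization of bounded inputs. Support-based criteria were developed further in [4, 5], and one-sided bounds are used in [6]. For sparse sources, (2) was analyzed with the $\ell^1$ cost in [7, 8]. For general sources, the usual methods are non-convex [9]. Under moment and kurtosis conditions, such methods succeed in polynomial time with about $n^2$ samples [10].

In [1], simulations suggest that the good behavior of the SWM may extend to "finite" sources, whose mass is almost entirely in a bounded interval. This raises a question which, to our knowledge, has not been answered: for which sources does *any* convex contrast work? We answer it for program (2). For many identically distributed sources and a random anchor, a tail must behave, at arbitrarily remote quantiles, like a hard edge or like a tail at least as heavy as Cauchy's. Otherwise every convex contrast fails almost completely, even one designed with full knowledge of the sources.

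Section 2 compares mixtures through their trimmed widths. Section 3 gives the criterion for fixed $n$ and relates it to the quadrant convexity of [1]. Section 4 contains the main result, the all-or-nothing law for a finite set of source laws, and the sample threshold for i.i.d. symmetric bounded sources.

## 2. TRIMMED WIDTHS OF MIXTURES

A *signal* is a zero-mean integrable random variable on an atomless probability space. Sources are independent nonzero signals. We write $E[y;B]=E[y1_B]$, and $|\cdot|$ is the Euclidean norm.

### 2.1. Convex contrasts

**Definition 1 (Convex contrast)** *A convex contrast is a map $\rho$ from signals to $[0,+\infty]$ that is convex, lower semicontinuous in $L^1$, depends only on the law of its argument, and vanishes exactly at $y=0$. A solution of (2) is a minimizer with a finite value.*

The SWM, the variance and the $L^p$ norms are examples. Convexity is required on all signals, so that (2) is convex whatever the law of $\mathbf x$.

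**Definition 2 (Trimmed width)** *For $0<u<1$, let*

$$Q_y(u)=\max\{E[y\phi]:\ 0\le\phi\le1,\ E\phi=u\},\qquad T_y(u)=Q_y(u)/u. \tag{3}$$

Thus $T_y(u)$ is the mean of the top fraction $u$ of the values of $y$. The sum $T_y(u)+T_{-y}(u)$ is the population form of the averaged quasi-range of [4], and it tends to the SWM as $u\to0$.

With $q=q_y(u)=\min\{t:P(y>t)\le u\}$, we have

$$Q_y(u)=uq+E(y-q)_+ . \tag{4}$$

Every optimal $\phi$ equals 1 on $\{y>q\}$ and 0 on $\{y<q\}$, and one can choose it as a function of $y$. In $y$, the map $Q_y(u)$ is sublinear and $L^1$-continuous, and it is positive for $y\neq0$. In $u$, it is concave, and it is nondecreasing on $(0,P(y>0)]$. Moreover $T_y$ is nonincreasing and $Q_y(1-u)=Q_{-y}(u)$.

The *convex order* $y\preceq y'$ has three equivalent definitions [11, Section 3.A]:

- $Q_y\le Q_{y'}$ on $(0,1)$;
- $E(y-q)_+\le E(y'-q)_+$ for all real $q$;
- the two laws have a coupling with $E[y'\mid y]=y$.

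It is preserved when both sides are multiplied by a real number, or when an independent signal is added to both. Also $ty\preceq y$ for $0\le t\le1$, and $y\preceq y+z$ when $z$ is independent of $y$. For each nonzero signal $s$,

$$\rho_s(y)=\sup_{0<u<1}\frac{Q_y(u)}{Q_s(u)}=\inf\{\lambda\ge0:y\preceq\lambda s\} \tag{5}$$

is a convex contrast.

**Lemma 1** *If $y\preceq y'$, then $\rho(y)\le\rho(y')$ for every convex contrast. Consequently, every solution $\mathbf w$ of (2) satisfies*

$$\mathbf w'^T\mathbf s\preceq\mathbf w^T\mathbf s\quad\Longrightarrow\quad\mathbf a^T\mathbf w'\le\mathbf a^T\mathbf w. \tag{6}$$

Proof: The first claim is known from the theory of risk measures [12]. To see it, take copies of $y'$ that are conditionally i.i.d. given $y$, with conditional mean $y$. Their averages have cost at most $\rho(y')$ and converge to $y$ in $L^1$.

If (6) failed, then $t=1/(\mathbf a^T\mathbf w')$ would lie in $(0,1)$. The feasible vector $t\mathbf w'$ would have cost at most $t\rho(\mathbf w^T\mathbf s)<\rho(\mathbf w^T\mathbf s)$. ∎

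Condition (6) involves neither $\rho$ nor the length of $\mathbf a$. This is what allows all contrasts to be treated at once.

### 2.2. Moderate sources

**Definition 3 (Moderate source)** *The upper tail of a nonzero signal $s$ is moderate if there is an integer $L\ge2$ such that, for all small enough $u$,*

$$T_s(u^L)\ge2\,T_s(u)\qquad\text{and}\qquad Q_s(Lu)\ge2\,Q_s(u). \tag{7}$$

*The signal is moderate if the upper tails of $s$ and $-s$ are both moderate.*

If $-\log P(s>x)\sim cx^p$ with $p>0$, then $T_s(u)\sim(c^{-1}\log(1/u))^{1/p}$ and the tail is moderate. The same holds if $P(s>x)\sim cx^{-p}$ with $p>1$. Hence Laplace, logistic and generalized Gaussian laws, finite Gaussian mixtures and integrable Student laws are moderate.

The first inequality in (7) fails for a bounded tail. It also fails when $P(s>x)\sim\exp(-e^x)$, since then $T_s(u)\sim\log\log(1/u)$. The second fails when $P(s>x)\sim1/(x\log^2x)$, since then $Q_s(u)\sim1/\log(1/u)$.

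The support width of a sum of $k$ independent copies of a bounded source grows linearly in $k$. For a moderate source, all trimmed widths grow at a uniformly smaller power.

**Theorem 1** *If $s$ is moderate, there are $C<\infty$ and $\eta>0$ such that independent copies of $s$ satisfy*

$$s_1+\dots+s_k\preceq Ck^{1-\eta}s\qquad\text{for all }k\ge1. \tag{8}$$

Proof: Enlarging $L$ and then squaring it, we may assume that (7) holds for both tails with 4 in place of 2. Fix $k=L(L+1)$ and put $S=s_1+\dots+s_k$.

For small $u$, let $v=u^{1/L}$, $t_0=q_s(v)$ and $t_1=q_s(u/L)$. Then $0<t_0\le t_1$. By (4) and (7),

$$t_0\le\tfrac14T_s(u),\qquad t_1\le\tfrac L4T_s(u),\qquad E(s-t_1)_+\le\tfrac14Q_s(u).$$

Let $B$ be the number of $s_j$ exceeding $t_0$. Then $P(B>L)\le2^kv^{L+1}=2^kuv$, and

$$S\le kt_0+t_1\big(L+k1_{\{B>L\}}\big)+\sum_j(s_j-t_1)_+ .$$

Multiply by any $\phi$ allowed in (3) and take expectations. Once $k2^kv\le1$, we obtain

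$$Q_S(u)\le\Big(\frac k2+\frac{L(L+1)}4\Big)Q_s(u)=\frac{3k}4\,Q_s(u).$$

Applying this to $-s$ gives the same bound for $u$ near 1.

At every $u\in(0,1)$ we also have $Q_S(u)<kQ_s(u)$. Indeed, equality would require one $\phi$ to be optimal for both $s_1$ and $s_2$. It would then equal both 1 and 0 on $\{s_1>q_s(u)>s_2\}$. This event has positive probability, because $s$ is unbounded on both sides.

By continuity and compactness, $S\preceq\lambda s$ for some $\lambda\in(1,k)$. By induction, a sum of $k^m$ copies is $\preceq\lambda^ms$, and so is any sum of fewer copies. This gives (8), with $C=\lambda$ and $\eta=1-\log\lambda/\log k$. ∎

## 3. CONVEX CONTRAST: EXTRACTION OF A GIVEN SOURCE

In this section $n$ is fixed. We ask only that the source be extracted for some open set of anchors.

### 3.1. Arbitrary sources

Let $D_s(q)=E[s;s\ge q]$ for $q\ge0$, and $D_s(q)=E[-s;s\le q]$ for $q<0$.

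**Definition 4 (Sharp source)** *A source $s$ is sharp against an independent source $z$ if there is $c>0$ with the following property. For every $\varepsilon>0$, some real $q$ satisfies*

$$E\big[\,|z|\,;\ |z|\ge c|q|,\ |s-q|\le\varepsilon|z|\,\big]\ \ge\ c\,D_s(q)\ >\ 0. \tag{9}$$

A source with an atom is sharp against every $z$: take $q$ at the atom and $c$ small. So is a source bounded on one side. If $r=\operatorname{ess\,sup}s<\infty$, choose $c$ with $E[|z|;|z|\ge cr]\ge cr$, and then $q\in[0,r)$ with $r-q\le\varepsilon cr$. The left side of (9) is at least $crP(s\ge q)\ge cD_s(q)$.

**Theorem 2 (Extraction criterion)** *Fix a source $s_i$.*

*(a) If $s_i$ is sharp against every other source, then (2) with the contrast $\rho_{s_i}$ has the unique solution $\mathbf e_i/a_i$ for a nonempty open set of anchors.*

*(b) If $s_i$ is not sharp against some $s_j$, $j\ne i$, then no convex contrast has a solution proportional to $\mathbf e_i$ unless $a_j=0$.*

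Proof: Write $s=s_i$, $z=s_j$ and $D=D_s$.

(a) Fix $\varepsilon$ and take $q$ as in (9). Changing the signs of both $s$ and $z$ if necessary, assume $q\ge0$. Split the event in (9) into four parts, according to the sign of $z$ and to whether $s>q$. One part $B'$ satisfies $m:=E[|z|;B']\ge cD(q)/4$.

Choose $\sigma=\pm1$ so that $\sigma z$ is positive on $B'$ if $B'\subset\{s\le q\}$, and negative on $B'$ otherwise. Let $B$ be the symmetric difference of $\{s>q\}$ and $B'$. Since $E[z;s>q]=0$,

$$E[\sigma z;B]=m,\qquad E[s-q;B]\ge E(s-q)_+-\varepsilon m,\qquad qP(B)\le qP(s>q)+m/c.$$

Suppose that $s+t\sigma z\preceq\lambda s$ with $t\ge0$. Then $\lambda\ge1$ and $E[s+t\sigma z-\lambda q;B]\le\lambda E(s-q)_+$. Therefore

$$(t-\varepsilon)m\le(\lambda-1)\big(D(q)+m/c\big)\le5(\lambda-1)m/c.$$

One sign $\sigma_j$ occurs along a sequence $\varepsilon\to0$. For this sign, $\rho_s(s+t\sigma_js_j)\ge1+ct/5$ for all $t\ge0$.

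Removing independent terms does not increase $\rho_s$. Hence there is $\beta>0$ such that, whenever $w_i>0$,

$$\rho_s(\mathbf w^T\mathbf s)\ge w_i+\beta\max_{j\ne i}(\sigma_jw_j)_+ .$$

Take any anchor with $\sigma_ja_j>0$ for all $j\ne i$ and $\sum_{j\ne i}|a_j|<\beta a_i$. Off the axis of $\mathbf e_i$, the right side is strictly larger than $\mathbf a^T\mathbf w/a_i$. So $\mathbf e_i/a_i$ is a strict local minimizer of (2). By convexity it is the only solution.

(b) Here $s$ is unbounded on both sides, so $D>0$ everywhere. Fix $c>0$. For all small $\varepsilon$, the left side of (9) is below $cD(q)$ for every $q$.

Let $|t|=\varepsilon$, $q\ge0$, $q'=(1+c\varepsilon)q$ and $z'=z1_{\{|z|\ge cq\}}$. Then $tz\le tz'+c\varepsilon q$ and $|Ez'|\le cq$. We use the pointwise inequality

$$(X+Y)_+\le X_++Y1_{\{X\ge0\}}+|Y|1_{\{|X|\le|Y|\}}$$

with $X=s-q$ and $Y=tz'$. Since $qP(s\ge q)\le D(q)$, it gives

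$$E(s+tz-q')_+\le E(s-q+tz')_+\le E(s-q)_++2c\varepsilon D(q).$$

On the other hand,

$$E\big((1+3c\varepsilon)s-q'\big)_+\ge E\big[(1+3c\varepsilon)s-q';\,s\ge q\big]\ge E(s-q)_++2c\varepsilon D(q).$$

The same argument for $(-s,-z)$ treats negative thresholds, because all means are zero. Thus, for all small $|t|$,

$$s\preceq s+tz\preceq(1+3c|t|)s. \tag{10}$$

If $w_i\mathbf e_i$ is a solution, apply (6) to $\mathbf w'=w_i(\mathbf e_i+t\mathbf e_j)/(1+3c|t|)$, with both signs of $t$. This yields $|a_j|\le3c|a_i|$, and $c$ was arbitrary. ∎

### 3.2. Smooth unbounded sources

**Corollary 1** *Let $p\ge1$ and $K<\infty$. Assume that every source satisfies $E\exp(|s_j|^p/K)<\infty$ and has a positive, locally Lipschitz density with $|f_j'/f_j|(x)\le K(1+|x|)^{p-1}$. Then no source is sharp against another. In particular, (2) can return $s_i$ only if $\mathbf c$ is already proportional to the $i$-th column of $\mathbf A$.*

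Proof: Let $f=f_i$ and $z=s_j$, and fix $c>0$. The function $\log f$ varies by a bounded amount within distance $(1+|q|)^{1-p}$ of $q$. Integrating $|x|f(x)$ over such an interval gives $f(q)\le C(1+|q|)^{2p}D_{s_i}(q)$.

If $|z|\ge c|q|$, $\varepsilon\le1$ and $|x-q|\le\varepsilon|z|$, then $f(x)\le f(q)\exp(C\varepsilon(1+|z|)^p)$. Here $C$ depends only on $c,p,K$. Conditioning on $z$, the left side of (9) is at most

$$C\varepsilon D_{s_i}(q)\,E\big[(1+|z|)^{2p+2}e^{C\varepsilon(1+|z|)^p}\big].$$

For small $\varepsilon$, this is below $cD_{s_i}(q)$ for all $q$. ∎

The case $p=1$ covers Laplace and logistic sources. The case $p=2$ covers finite Gaussian mixtures, and bounded sources each blurred by its own Gaussian noise, however weak. The next statement concerns convexity in the angle, as used in [1].

**Corollary 2** *Take two sources, neither of which is sharp against the other. Let $\rho$ be a positively homogeneous convex contrast, finite on their mixtures. If $\theta\mapsto-\rho(s_1\cos\theta+s_2\sin\theta)$ is convex on each closed quadrant, then it is constant.*

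Proof: By (10) and Lemma 1, the derivative vanishes at every multiple of $\pi/2$. A convex function with zero derivative at both ends of an interval is constant on it. ∎

## 4. EXTENSION TO MANY SOURCES

Theorem 2(a) may need prior knowledge to place the anchor. We now take a *random anchor*, meaning that the direction of $\mathbf a$ is uniform on the sphere. This occurs when unit-variance sources are mixed, the mixtures are whitened, and $\mathbf c$ is drawn from a rotation-invariant law. The quality of an output is measured by its *purity*

$$\Pi(\mathbf w)=\max_jw_j^2/|\mathbf w|^2\in[1/n,1].$$

For unit-variance sources, minimizing the variance gives $\mathbf w\propto\mathbf a$, whose purity is about $2\log n/n$.

### 4.1. All or nothing

Let $\mathcal F$ be a finite set of laws of nonzero signals, and let $\pm\mathcal F$ consist of these laws and their reflections. Write $y\lesssim y'$ if $y\preceq Cy'$ for some $C>0$. A law $y\in\pm\mathcal F$ is *lightest* if every $y'\in\pm\mathcal F$ with $y'\lesssim y$ also satisfies $y\lesssim y'$. If $\mathcal F$ has a single element, that law and its reflection are lightest.

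**Theorem 3 (All-or-nothing law)** *Fix $\mathcal F$ and $\gamma>0$. Consider $n$ independent sources with laws in $\mathcal F$, each law being used at least $\gamma n$ times, and a random anchor.*

*(a) Suppose that some lightest law is not moderate. Then there are a convex contrast $\rho$ and weights $\alpha:\pm\mathcal F\to(0,\infty]$, depending only on $\mathcal F$, such that*

$$\rho(\mathbf w^T\mathbf s)=\sum_{j:\,w_j\ne0}|w_j|\,\alpha\big(\operatorname{sign}(w_j)s_j\big). \tag{11}$$

*With probability at least $1-2^{-\gamma n}$, program (2) has a unique solution, and its purity is 1.*

*(b) Suppose that all lightest laws are moderate. Then, with probability at least $1-C/n$, every solution for every convex contrast satisfies*

$$\Pi(\mathbf w)\le C_1(\log n)^{C_2}/n. \tag{12}$$

*The constants depend only on $\mathcal F$ and $\gamma$. The contrast may depend on $n$, $\mathbf A$ and $\mathbf a$.*

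The pigeonhole step below and the iteration in Theorem 1 follow classical arguments of James and Pisier on copies of $\ell^1$ in normed spaces [13, 14]. For spans of independent variables under law-invariant norms, see [15].

Proof: (a) Let $s$ be a lightest law that is not moderate. Its reflection is also lightest, so we may assume that the upper tail of $s$ is not moderate. Put $\mathcal Y=\{y\in\pm\mathcal F:y\lesssim s\}$. There is $\kappa\ge1$ with $Q_s/\kappa\le Q_y\le\kappa Q_s$ for all $y\in\mathcal Y$.

We claim that each $k\ge2$ has a level $u_k$ at which trimmed widths nearly add. Precisely, for $m\le k$ independent signals $y_j$ with laws in $\mathcal Y$, and for all $t_j\ge0$,

$$Q_{\sum t_jy_j}(u_k)\ge\sum_jt_j\Big(Q_{y_j}(u_k)-\frac CkQ_s(u_k)\Big), \tag{13}$$

where $C$ depends only on $\mathcal F$. Take $L=k^k$. Choose $u$ at which (7) fails, so small that $Lu\le1/k$ and $Lu\le P(y>0)$ for all $y\in\mathcal Y$.

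*First case: $T_s(u^L)<2T_s(u)$.* Along the levels $u,u^k,u^{k^2},\dots,u^L$, every $T_y$ is positive and nondecreasing. Their sum over $\mathcal Y$ ends below $2\kappa|\mathcal Y|T_s(u)$. So in one of the $k$ steps, say from $v$ to $v^k$, each $T_y$ increases by at most $(C/k)T_s(v^k)$.

Put $u_k=v^k$. Let $\phi_j$ be a function of $y_j$ that is optimal in (3) at level $v$. Then $\phi=v^{k-m}\prod_j\phi_j$ has mean $u_k$, and $E[y_j\phi]=u_kT_{y_j}(v)$. This proves (13).

*Second case: $Q_s(Lu)<2Q_s(u)$.* Argue in the same way along $u,ku,k^2u,\dots,Lu$. In some step from $v$ to $kv$, each $Q_y$ increases by at most $(C/k)Q_s(kv)$. Put $u_k=kv$, take $\phi_j$ as before, and let

$$\phi=1-(1-kv)\prod_j\frac{1-\phi_j}{1-v}.$$

Since $(1-v)^m\ge1-kv$, this variable lies in $[0,1]$. Its mean is $u_k$, and

$$E[y_j\phi]=\frac{1-kv}{1-v}\,Q_{y_j}(v)\ge\Big(1-\frac1k\Big)Q_{y_j}(v).$$

This proves (13) again.

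Now pass to a subsequence of $k$ along which $Q_y(u_k)/Q_s(u_k)\to\alpha(y)\in[1/\kappa,\kappa]$ for all $y\in\mathcal Y$. Along it,

$$\beta_k:=\min_{y\in\mathcal Y}\frac{\alpha(y)Q_s(u_k)}{Q_y(u_k)}\to1.$$

Put $\alpha=\infty$ outside $\mathcal Y$. With the supremum taken along the subsequence, define

$$\rho(y)=\max\Big\{\sup_k\beta_k\frac{Q_y(u_k)}{Q_s(u_k)},\ \frac{\rho_s(y)}{\kappa^2}\Big\}.$$

This is a supremum of positive multiples of trimmed widths, hence a convex contrast.

Suppose that $\operatorname{sign}(w_j)s_j$ has its law in $\mathcal Y$ whenever $w_j\ne0$. By sublinearity, both terms of the maximum are at most the right side of (11). By (13), the first term reaches it. If instead one of these laws is outside $\mathcal Y$, then $\rho_s(\mathbf w^T\mathbf s)\ge\rho_s(w_js_j)=\infty$. This proves (11).

Let $M=\max_j|a_j|/\alpha(\operatorname{sign}(a_j)s_j)$. At least $\gamma n$ sources have the law of $s$ or of $-s$, so $M>0$ with probability at least $1-2^{-\gamma n}$. On this event the maximum is almost surely attained at a single index $j$. For feasible $\mathbf w$, (11) gives $1\le M\rho(\mathbf w^T\mathbf s)$, with equality exactly at $\mathbf w=\mathbf e_j/a_j$.

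(b) We use only (6), so we may take $\mathbf a$ standard Gaussian. We may also assume that $n$ is large. With probability at least $1-C/n$, two facts hold:

- $|\mathbf a|_\infty\le2\sqrt{\log n}$;
- for each law in $\mathcal F$ and each sign $\sigma$, at least $\gamma n/8$ sources with that law have $\sigma a_j\ge1$.

Let $\mathbf w$ be a solution, and let $W=|w_i|$ be its largest weight. There is a lightest law $y$ with $y\lesssim\operatorname{sign}(w_i)s_i$. Hence there are a sign $\sigma$ and a set $I$ of at least $\gamma n/8-1$ indices $j\ne i$ such that $\sigma s_j$ has law $y$ and $\sigma a_j\ge1$. By Theorem 1, every $J\subset I$ with $k$ elements satisfies

$$\sum_{j\in J}\sigma s_j\preceq C_0k^{1-\eta}\operatorname{sign}(w_i)s_i, \tag{14}$$

where $C_0$ and $\eta$ depend only on $\mathcal F$. Take the smallest $k$ with $k^\eta>4C_0\sqrt{\log n}$, and put $v=W/(C_0k^{1-\eta})$.

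Suppose that $|w_j|\le v/2$ on some such set $J$. We trade the largest weight for $k$ small ones. Set $w_i'=0$ and $w_j'=\sigma v$ for $j\in J$, and leave the other weights unchanged. By (14),

$$\sum_{j\in J}w_j's_j\preceq w_is_i\preceq w_is_i+\sum_{j\in J}w_js_j .$$

The unchanged terms are independent of these, so $\mathbf w'^T\mathbf s\preceq\mathbf w^T\mathbf s$. However,

$$\mathbf a^T(\mathbf w'-\mathbf w)\ge\frac{kv}2-W|\mathbf a|_\infty\ge W\Big(\frac{k^\eta}{2C_0}-2\sqrt{\log n}\Big)>0,$$

which contradicts (6).

Thus more than $|I|-k\ge\gamma n/16$ weights exceed $v/2$ in modulus. It follows that $\Pi(\mathbf w)\le64C_0^2k^{2-2\eta}/(\gamma n)$. This is (12), with $C_2=(1-\eta)/\eta$. ∎

Bounded sources fall under (a). Noise moves them to the other extreme, where no convex contrast beats the variance by more than a constant factor.

**Corollary 3** *Let $s_j=z_j+\sigma_jg_j$, where the $z_j$ are arbitrary signals bounded by $R$, the $g_j$ are standard Gaussian, all are independent, and $0<\sigma_0\le\sigma_j\le1$. For a random anchor, with probability at least $1-C/n$, every solution for every convex contrast has purity at most $C\log n/n$. Here $C$ depends only on $R$ and $\sigma_0$.*

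Proof: For a standard Gaussian $g$, we have $z_j\preceq R\operatorname{sign}(g)\preceq R\sqrt{\pi/2}\,g$. Hence $\sigma_0g\preceq\pm s_j\preceq(1+\pi R^2/2)^{1/2}g$. So (14) holds with $\eta=1/2$, $\sigma=1$ and $I=\{j\ne i:a_j\ge1\}$. The proof of (b) then applies. ∎

For exact extraction, the linear form of the constraint is not the obstacle.

**Corollary 4** *Let the sources be i.i.d. with a fixed symmetric moderate law. Replace the constraint in (2) by $\mathbf w\in\mathcal K$, where $\mathcal K$ is a uniformly random rotation of any nonempty closed convex set not containing 0. With probability tending to one as $n\to\infty$, no convex contrast has a solution of purity 1.*

Proof: Let $\mathbf w^0$ be the point of $\mathcal K$ nearest to 0. Its direction is uniform, so $|\mathbf w^0|^2\ge|\mathbf w^0|_\infty^2\,n/(8\log n)$ with probability tending to one. If $t\mathbf e_i\in\mathcal K$, then $tw_i^0\ge|\mathbf w^0|^2$, and so $|t|\ge|\mathbf w^0|_\infty\, n/(8\log n)$. For large $n$, symmetry and Theorem 1 give

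$$(\mathbf w^0)^T\mathbf s\preceq Cn^{1-\eta}|\mathbf w^0|_\infty\,s_i\preceq ts_i/2 .$$

Therefore $\mathbf w^0$ costs at most half as much as $t\mathbf e_i$. ∎

### 4.2. Bounded sources and finite samples

Suppose that $N$ independent samples are observed, independently of the anchor. A *sample contrast* is a convex, permutation-invariant function of the $N$ centered output values, with values in $[0,\infty]$, that vanishes exactly at 0. The sample SWM, $\max_ty(t)-\min_ty(t)$, is an example.

If one centered vector precedes another in the convex order of their empirical laws, it is a convex combination of permutations of the other (Hardy–Littlewood–Pólya and Birkhoff). So (6) holds with empirical laws for every solution whose centered output is nonzero. We measure the error by the interference ratio

$$\operatorname{err}(\mathbf w)=\min_i\frac{(\sum_{j\ne i}w_j^2)^{1/2}}{|w_i|}.$$

**Theorem 4 (Sample threshold)** *Let the sources be i.i.d. with a fixed symmetric law of unit variance on $[-R,R]$. Assume that $P(s\ge R-t)\ge c_0t^{\nu}$ for $0<t\le R$, where $c_0>0$ and $\nu\ge0$. Put $\Lambda=R^2n/(4\log n)$, fix $0<\varepsilon<1$, and take a random anchor. With probability tending to one as $n\to\infty$:*

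*(a) if $n\le N\le e^{(1-\varepsilon)\Lambda}$, every solution for every sample contrast has $\operatorname{err}(\mathbf w)\ge\varepsilon/(9\sqrt{\log N})$;*

*(b) if $N\ge e^{(1+\varepsilon)\Lambda}$, every solution for the sample SWM has $\operatorname{err}(\mathbf w)\le e^{-\sqrt n}$, and $\operatorname{err}(\mathbf w)=0$ if $P(s=R)>0$.*

Part (b) uses the large-deviation approach to random polytopes of Dyer, Füredi and McDiarmid [16].

Proof: Take $\mathbf a$ standard Gaussian and put $\hat{\mathbf a}=\mathbf a/|\mathbf a|$. With probability tending to one, $|\hat{\mathbf a}|_\infty^2=(2+o(1))\log n/n$ and $\sum_j|\hat a_j|^3=O(n^{-1/2})$.

(a) Put $\lambda=\sqrt{2\log N}$, $\xi=\varepsilon/20$, $u_0=\frac12P(s\ge(1-\xi/2)R)$ and $g=\hat{\mathbf a}^T\mathbf s$. The upper bound on $N$ gives

$$|\hat{\mathbf a}|_\infty\le(1-\varepsilon/3)R/\lambda. \tag{15}$$

In this part, $Q$, $T$ and $\preceq$ refer to the empirical laws of centered samples. The following three facts hold with probability tending to one.

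1. All centered samples of $g$ have modulus at most $(1+\xi)\lambda$. Indeed, $\log Ee^{xs}\le x^2/2+C|x|^3$ and $\lambda=o(\sqrt n)$, so $\log Ee^{\lambda g}\le(1/2+o(1))\lambda^2$ given $\mathbf a$. Hence $P(|g|>(1+\xi/2)\lambda)\le2N^{-1-\xi+o(1)}$, and the sample mean of $g$ tends to 0.
2. The $N\times n$ matrix of source samples has norm at most $C\sqrt N$ [17, Theorem 4.4.5]. Therefore $Q_{\boldsymbol\theta^T\mathbf s}(u)\le C|\boldsymbol\theta|$ for all $\boldsymbol\theta$ and $u$.
3. $T_{\pm s_i}(u_0)\ge(1-\xi)R$ for all $i$. This follows from Hoeffding's inequality for the sample means and for the frequencies of $\{\pm s_i\ge(1-\xi/2)R\}$.

Write a solution as $\mathbf w=w_i(\mathbf e_i+\boldsymbol\theta)$, with $\theta_i=0$ and $|\boldsymbol\theta|=\operatorname{err}(\mathbf w)$. If $|\boldsymbol\theta|>\xi Ru_0/C$, the claim holds for large $n$. Otherwise, facts 2 and 3 show that $y=\mathbf w^T\mathbf s/|w_i|$ satisfies $T_{\pm y}(u_0)\ge(1-2\xi)R$.

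Let $\mu=(1-3\xi)R/\lambda$. For $u\le u_0$, fact 1 gives $T_{\pm\mu g}(u)\le(1-2\xi)R\le T_{\pm y}(u)$. For $u_0\le u\le1-u_0$, concavity gives $Q_y(u)\ge u_0R/2$, whereas $Q_{\mu g}(u)\le C\mu\to0$. Hence $\mu g\preceq y$.

Apply (6) to $\mathbf w'=|w_i|\mu\hat{\mathbf a}$. It gives $\mu\le|\hat{\mathbf a}|_\infty+|\boldsymbol\theta|$. By (15), $|\boldsymbol\theta|\ge\varepsilon R/(6\lambda)$. Since $R\ge1$, this proves (a).

(b) Let $i$ maximize $|a_i|$. Put $\mathbf b=(a_j/a_i)_{j\ne i}$ and $\mathbf z=(s_j)_{j\ne i}$. Up to a common factor, the feasible outputs are

$$y=s_i+\boldsymbol\theta^T(\mathbf z-s_i\mathbf b),\qquad\boldsymbol\theta\in\mathbb R^{n-1}.$$

Fix a small $\beta>0$ and let $\delta=n^{-3}$. With probability tending to one, $R^2|\mathbf b|^2/2=(1+o(1))\Lambda$, at most $n^{1-\beta^2/3}$ coordinates have $|b_j|>\beta$, and $|\mathbf b|_\infty\le1-\delta$. The last fact is a union bound over the Cauchy variables $a_j/a_l$. Condition on such an anchor.

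We claim that, for $\beta$ small enough and $n$ large, every unit vector $\boldsymbol\theta$ satisfies

$$P\big(\boldsymbol\theta^T(\mathbf z-R\mathbf b)\ge\delta R/4\big)\ge e^{-(1+\varepsilon/2)\Lambda}. \tag{16}$$

Put $\mathbf m=R(\mathbf b+\delta\boldsymbol\theta/2)$. We build a product law $\tilde P$ for $\mathbf z$ with mean $\mathbf m$.

- If $|b_j|\le\beta$, use the density $1+m_jx$ with respect to the source law. Its logarithm is bounded in modulus by $2R|m_j|$ and has $\tilde P$-mean $(1+O(\beta))m_j^2/2$.
- Otherwise, mix the source law with its conditional law on $\{\operatorname{sign}(m_j)s\ge R(1-\delta/2)\}$, in the proportion that gives mean $m_j$. This density is $O(\delta^{-\nu})$.

By Hoeffding's inequality, $\log(d\tilde P/dP)\le(1+O(\beta)+o(1))\Lambda$ outside a set of $\tilde P$-probability at most $\exp(-n^{1/3})$. Under $\tilde P$, the variable $\boldsymbol\theta^T(\mathbf z-\mathbf m)$ has mean zero and is at most $2R\sqrt n$. It therefore exceeds $-\delta R/4$ with probability at least $\delta/(9\sqrt n)$. This event is contained in the one in (16), and changing back to $P$ proves the claim.

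Let $\tau=0$ if $P(s=R)>0$, and $\tau=e^{-2\sqrt n}$ otherwise. Intersect each event in (16) with $\{s_i\ge R-\tau\}$. The resulting sets have probability at least $p=e^{-(1+3\varepsilon/4)\Lambda}$, and they form a class of VC dimension at most $n$. By the $\varepsilon$-net theorem [18], $Cnp^{-1}\log(1/p)$ samples hit all of them with probability tending to one, and $N$ is larger than this. The same holds for the reflected sets.

Since $|\mathbf b|\le\sqrt n$, it follows that for every $\boldsymbol\theta$,

$$\max_ty(t)-\min_ty(t)\ge2\big(R-\tau+(\delta R/4-\tau\sqrt n)|\boldsymbol\theta|\big).$$

At $\boldsymbol\theta=0$ the width is at most $2R$. So every minimizer has $|\boldsymbol\theta|\le8\tau/(\delta R)$. Its weight on $s_i$ is $1-\boldsymbol\theta^T\mathbf b\ge1/2$, which proves (b). ∎

## 5. DISCUSSION AND CONCLUSION

For convex extraction, Definition 3 gives a precise replacement for the notion of a finite source. Having almost all the mass in a bounded interval is not enough. For many i.i.d. sources and a random anchor, some convex contrast succeeds exactly when the law is not moderate, and in that case a contrast built from trimmed widths is additive like the SWM. An atom suffices for a well-placed anchor (Theorem 2), but not for a random one when the law is fixed and moderate (Theorem 3). For the bounded sources of Theorem 4, the SWM has the best threshold of all sample contrasts, although that threshold is nearly exponential in $n$.

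These results concern one convex program with one output. They do not limit methods that update the anchor between successive programs. The contrasts in Theorems 2(a) and 3(a) depend on the source laws and may take the value $+\infty$, and no finite-sample guarantee is claimed for them. Theorem 4(a) leaves room for an error that decreases like $1/\sqrt{\log N}$.

Convexity on all signals is essential. The functional $\int_0^\infty-\log|Ee^{\mathrm ity}|\,t^{-2}dt$ is absolutely homogeneous and additive over independent signals, and it is finite for the Laplace law. On exact mixtures of Laplace sources it is therefore a weighted $\ell^1$ norm of $\mathbf w$. By Corollary 1, no convex contrast agrees with it on these mixtures. Criteria that are convex only when the model holds exactly, as well as the density-threshold width of [1], are outside the present classification.
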